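# Sharp Bounds on Kendall's Tau for Copula Moving Aggregates, and the Processes That Attain Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copula moving aggregate of order $q$, or MAG$(q)$, replaces the weighted sum in a moving average by a nonlinear function of $q+1$ innovations. We ask how much serial rank correlation this allows, and which processes have the most. Kendall's tau of consecutive observations always lies between $-q/(q+2)$ and $q/(q+2)$, and both values are attained. We classify all smooth processes at the two ends. At the upper end they are the monotone transforms of moving averages with sine weights, whatever the innovation distribution. The same weights with alternating signs reach the lower end, but so do exactly two further families: a ratio of two moving averages for odd $q\ge3$, and a moving cross-ratio for $q=3$ alone. We also obtain the sharp bound for the copula-ARMA$(1,1)$ model with a Gaussian AR copula and an arbitrary MAG copula.

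**Keywords:** Copula-based time series, Cross-ratio, Kendall's tau, Moving aggregate, $q$-dependence

## 1. Introduction

Copula-based time series models specify the stationary distribution and the serial dependence separately. Joe (2014, Sect. 3.14) and Pappert (2024) extend them beyond the Markov case by adding a nonlinear analogue of the moving average. This component is the MAG$(q)$ process

$$V_t=h(\varepsilon_t,\dots,\varepsilon_{t-q}),\qquad \varepsilon_t\overset{iid}{\sim}U(0,1). \tag{1}$$

Here $h$ is the conditional quantile function of a $(q+1)$-variate copula $K$ whose last $q$ coordinates are independent. We allow any such $K$, including the D-vines used in practice.

Pappert and Joe (2026) observe that strengthening $K$ does not keep strengthening the serial dependence. For $q=1$ they bound Spearman's rho and the tail dependence coefficients of $(V_t,V_{t-1})$ by $1/2$, and in their tables Spearman's rho peaks at an intermediate parameter value. This suggests a question about Kendall's tau, the scale on which copulas are usually compared. *How large can it be over all choices of $K$, and which processes reach the maximum?*

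Two lines of earlier work give partial information. First, the lag-one autocorrelation of an MA$(q)$ process is at most $\cos\{\pi/(q+2)\}$ in absolute value, with equality for sine weights (Fejér, 1916; Davies et al., 1974). This bound holds for every $q$-dependent series, so it applies to Spearman's rho and to Kendall's tau, but it need not be sharp for either.

Second, Kendall's tau is the autocorrelation of a sequence of signs, and binary $1$-dependent sequences are well studied. The theorem of Gandolfi et al. (1989) yields the bound $\sqrt2-1$ for $q=1$; see also Gisin et al. (2020). The value $1/3$ for $q=1$ can be extracted from the minimal two-correlation of binary two-block factors (de Valk, 1988). For longer windows, Alon and Feldheim (2014) bound run probabilities. To our knowledge, the range of Kendall's tau for general $q$ and the processes at its ends have not been determined.

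This paper gives three results.

a) We find the exact range of Kendall's tau of a MAG$(q)$ process at every lag. The Gaussian copula already covers this range.

b) We classify, for every $q$, all smooth MAG$(q)$ processes with extremal lag-one tau. This is the main result. The maximizers are linear up to changes of scale, but some minimizers are not.

c) For Joe's model with $p=q=1$ and a Gaussian AR copula, we find the largest absolute lag-one tau over all MAG copulas.

The bound in a) comes from closing the innovations into a cycle. For the lower bound with odd $q$ this is the familiar odd-cycle argument. In the other cases the cycle has a twist, in the spirit of the rotation argument of Kindler et al. (2018). The list in b) parallels Bol's classification of hexagonal webs into pencils of lines and one exceptional five-web (Blaschke and Bol, 1938). We do not use that theorem, and work instead with Lie's classification of vector fields on a line. Part c) rests on Borell's (1985) inequality.

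Sect. 2 contains the results and examples, and Sect. 3 discusses them. The proofs are in Appendix A.

## 2. Kendall's tau of copula moving aggregates

Throughout, $q\ge1$, $N=q+2$ and $I=(0,1)$. Let $\{V_t\}$ be stationary with a continuous marginal distribution, and let $\{V_t'\}$ be an independent copy. Kendall's tau at lag $k$ is

$$\tau_k=\mathbb E\big[\operatorname{sgn}(V_0-V_0')\operatorname{sgn}(V_k-V_k')\big].$$

It is unchanged by strictly monotone transformations of the series, so we do not insist that $V_t$ be uniform.

### 2.1. The attainable range

**Proposition 1** (Range of Kendall's tau). *Let $V_t=h(\varepsilon_t,\dots,\varepsilon_{t-q})$ have a continuous distribution, where $h$ is measurable and the $\varepsilon_t$ are i.i.d. in any measurable space.*

a) *It holds that $|\tau_1|\le q/(q+2)$.*

b) *For $1\le k\le q$ and $m=\lfloor q/k\rfloor$, it holds that $|\tau_k|\le m/(m+2)$.*

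c) *Every value allowed by b) is attained by a Gaussian MAG$(q)$ process.*

*Proof.* See Appendix A.1.

**Remarks 1.**

a) A series with lag-one tau $\tau_1$ requires $q\ge2|\tau_1|/(1-|\tau_1|)$, whichever copula is chosen. For instance, $\tau_1=0.7$ requires $q\ge5$.

b) The bound equals $\frac2\pi\arcsin\cos\{\pi/(q+2)\}$. It is thus the Kendall's tau of the most strongly correlated Gaussian MA$(q)$ process.

### 2.2. The extremal processes

We call $h$ *regular* if it is infinitely differentiable on $I^{q+1}$ and $\partial_1h>0$. This holds for D-vines built from Gaussian, $t$, Frank, Gumbel or positive-parameter Clayton copulas. No monotonicity in the past innovations is assumed.

Let $s\in\{1,-1\}$ indicate the upper or the lower end of the range. We define three types of functions $R$ on $J^{q+1}$, where $J$ is an open interval.

**(L) Sine weights.** For any $s$, $q$ and $J$,

$$R(z)=\sum_{j=1}^{q+1}s^{j-1}\sin(j\pi/N)\,z_j .$$

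**(Q) Quotient.** For $s=-1$ and odd $q\ge3$, with $\theta=\pi-\pi/N$,

$$R(z)=\frac{\sum_{j=1}^{q+1}\sin(j\theta)\,z_j}{\sum_{j=1}^{q+1}\{1-\cos(j\theta)\}\,z_j}.$$

Here $J\subset(0,\infty)$ must be such that no partial derivative of $R$ vanishes on $J^{q+1}$. This holds whenever the ratio of the endpoints of $J$ is close enough to one.

**(X) Cross-ratio.** For $s=-1$, $q=3$ and $J$ of length at most $\pi/5$,

$$R(z)=\frac{\sin(\frac\pi5+z_2-z_1)\,\sin(\frac\pi5+z_4-z_3)}{\sin(\frac{2\pi}5+z_3-z_1)\,\sin(\frac{2\pi}5+z_4-z_2)}.$$

**Proposition 2** (Classification of extremal processes).

a) *Let $R$ be of type (L), (Q) or (X). Let the $\xi_t$ be i.i.d. with any continuous distribution on $J$, and let $G$ be strictly monotone. Then*

$$V_t=G\big(R(\xi_t,\dots,\xi_{t-q})\big)$$

*has $\tau_1=s\,q/(q+2)$.*

b) *Conversely, let $h$ in Eq. (1) be regular with $\tau_1=s\,q/(q+2)$. Then*

$$h(u)=G\big(R(\xi(u_1),\dots,\xi(u_{q+1}))\big),$$

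*where $\xi:I\to J$ is a diffeomorphism, $G$ is smooth with $G'\neq0$, and $R$ is of type (L), (Q) or (X). The type is determined by $h$.*

*Proof.* See Appendix A.2.

**Example 1** (MAG$(1)$). A regular MAG$(1)$ process has $\tau_1=\pm1/3$ exactly when $V_t=G(\xi_t\pm\xi_{t-1})$. The Gaussian case has copula parameter $\pm1/\sqrt2$, the critical value for invertibility in Pappert and Joe (2026).

Other dependence measures vary within this family. For $\xi_t+\xi_{t-1}$, Spearman's rho is $\frac6\pi\arcsin\frac14\approx0.483$ with Gaussian innovations and $103/210\approx0.490$ with uniform ones. With Cauchy innovations both tail dependence coefficients equal $1/2$, as is classical for heavy-tailed moving averages (Davis and Resnick, 1985). So an absolutely continuous MAG copula can also attain the tail bound.

**Example 2** (MAG$(3)$). Let $\varphi=(1+\sqrt5)/2$. The regular processes with $\tau_1=3/5$ are the monotone transforms of

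$$\xi_t+\varphi\xi_{t-1}+\varphi\xi_{t-2}+\xi_{t-3}.$$

Those with $\tau_1=-3/5$ come from $\xi_t-\varphi\xi_{t-1}+\varphi\xi_{t-2}-\xi_{t-3}$, from the cross-ratio (X), or from

$$\frac{\xi_t-\varphi\xi_{t-1}+\varphi\xi_{t-2}-\xi_{t-3}}{\varphi^2\xi_t+\xi_{t-1}+\xi_{t-2}+\varphi^2\xi_{t-3}}.$$

The first partial derivative of this quotient is a positive multiple of $\varphi z_2-z_3+\varphi z_4$. The last behaves symmetrically, and the middle two never vanish. The condition on $J$ is therefore $\sup J/\inf J\le1+\sqrt5$.

**Remarks 2.**

a) For the ordinary autocorrelation, the two ends of the range are mirror images. For Kendall's tau they are mirror images only when $q=1$ or $q$ is even.

b) Some regularity is needed in part b). The moving maximum $\max(\varepsilon_t,\dots,\varepsilon_{t-q})$, whose MAG copula has a singular component, also has $\tau_1=q/(q+2)$. This is checked at the end of Appendix A.1.

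### 2.3. Adding an autoregressive part

Joe's model with $p=q=1$ has an AR copula $C$ and a MAG copula $K$. Its updating equations are

$$U_t=K_{2|1}^{-1}(\varepsilon_t\mid W_{t-1}),\qquad W_t=C_{2|1}^{-1}(\varepsilon_t\mid W_{t-1}). \tag{2}$$

Pappert and Joe (2026) compute the lag-one correlation when both copulas are Gaussian. No non-Gaussian $K$ improves on the best Gaussian one.

**Proposition 3** (Copula-ARMA$(1,1)$). *Let $\{U_t\}$ be the stationary solution of Eq. (2), where $C$ is Gaussian with parameter $\alpha\in(-1,1)$ and $K$ is any copula. Then*

$$|\tau_1|\le\frac2\pi\arcsin\frac{1+|\alpha|}2 .$$

*Equality holds for the Gaussian $K$ with parameter $\pm\sqrt{(1+|\alpha|)/2}$, where the sign is that of $\alpha$ (either sign if $\alpha=0$).*

*Proof.* See Appendix A.3.

## 3. Discussion

Non-Gaussian MAG copulas change the shape of the serial dependence, but they do not enlarge the range of Kendall's tau at any single lag. At the upper end of that range, the class of regular models reduces to one linear filter with a free innovation distribution. At the lower end, odd orders from three onward admit further solutions.

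Three questions remain open. First, Proposition 1 uses the innovations in an essential way. We do not know whether it holds for every stationary $q$-dependent series; for $q=1$ the supremum over that larger class lies between $1/3$ and $\sqrt2-1$. Second, we have not classified the non-smooth extremal processes. Third, Proposition 3 covers only $p=q=1$ with a Gaussian AR copula.

## References

Alon, N., Feldheim, O. N. (2014). A note on general sliding window processes. *Electron. Commun. Probab.* 19, no. 66.

Blaschke, W., Bol, G. (1938). *Geometrie der Gewebe*. Springer.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70, 1–13.

Davies, N., Pate, M. B., Frost, M. G. (1974). Maximum autocorrelations for moving average processes. *Biometrika* 61, 199–200.

Davis, R., Resnick, S. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. *Ann. Probab.* 13, 179–195.

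de Valk, V. (1988). The maximal and minimal 2-correlation of a class of 1-dependent 0–1 valued processes. *Israel J. Math.* 62, 181–205.

Fejér, L. (1916). Über trigonometrische Polynome. *J. Reine Angew. Math.* 146, 53–82.

Gandolfi, A., Keane, M., de Valk, V. (1989). Extremal two-correlations of two-valued stationary one-dependent processes. *Probab. Theory Related Fields* 80, 475–480.

Gisin, N., et al. (2020). Constraints on nonlocality in networks from no-signaling and independence. *Nat. Commun.* 11, 2378.

Joe, H. (2014). *Dependence Modeling with Copulas*. CRC Press.

Kindler, G., Kirshner, N., O'Donnell, R. (2018). Gaussian noise sensitivity and Fourier tails. *Israel J. Math.* 225, 71–109.

Mossel, E., Neeman, J. (2015). Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17, 433–482.

Olver, P. J. (1995). *Equivalence, Invariants, and Symmetry*. Cambridge University Press.

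Pappert, S. (2024). Moving aggregate modified autoregressive copula-based time series models (MAGMAR-copulas). arXiv:2402.01491.

Pappert, S., Joe, H. (2026). Copula-based time series for non-Gaussian and non-Markovian stationary processes. arXiv:2604.01500.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

**a)** Fix $s\in\{1,-1\}$ and put $\eta=-s^N$. Thus $\eta=1$ exactly when $s=-1$ and $q$ is odd. Extend pairs $(x_1,y_1),\dots,(x_N,y_N)$ to all integer indices by

$$(x_{j+N},y_{j+N})=\begin{cases}(x_j,y_j),&\eta=1,\\ (y_j,x_j),&\eta=-1,\end{cases}$$

and define

$$D_i=s^i\big\{h(x_{i+1},\dots,x_{i+N-1})-h(y_{i+1},\dots,y_{i+N-1})\big\}. \tag{A.1}$$

Then $D_{i+N}=s^N\eta D_i=-D_i$.

Let the $2N$ variables be independent innovations. Any $N$ consecutive pairs again consist of independent innovations, and $(D_i,D_{i+1})$ involves only the pairs $i+1,\dots,i+N$. Hence $D_i\ne0$ almost surely, and

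$$\mathbb E[\operatorname{sgn}D_i\operatorname{sgn}D_{i+1}]=s\tau_1 .$$

Let $S$ be the number of sign changes in $D_0,\dots,D_N$. Summing over $i=0,\dots,N-1$ gives

$$s\tau_1=1-\frac2N\,\mathbb E S. \tag{A.2}$$

Since $D_N=-D_0$, the number $S$ is odd. Therefore $s\tau_1\le1-2/N=q/(q+2)$, with equality if and only if $S=1$ almost surely.

**b)** The blocks $\zeta_t=(\varepsilon_{kt},\dots,\varepsilon_{kt-k+1})$ are i.i.d., and $V_{kt}$ is a function of $\zeta_t,\dots,\zeta_{t-m}$. Apply a) to $\{V_{kt}\}$.

**c)** Take $h=R$ of type (L), with any continuous real innovations. Put $\omega=e^{\mathrm i\pi/N}$ and $e_j=s^j(x_j-y_j)$. Then $e_{j+N}=-e_j$, so $\omega^je_j$ has period $N$, and

$$D_i=s\sum_{j=1}^{N}\sin(j\pi/N)\,e_{i+j}=s\operatorname{Im}\Big(\omega^{-i}\sum_{j=1}^N\omega^je_j\Big).$$

As $i$ runs from $0$ to $N$, the complex number makes half a turn. So $S=1$ and $\tau_1=sq/(q+2)$.

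For lag $k$, place the weights of order $m$ at lags $0,k,\dots,mk$ and use Gaussian innovations. Multiply the $j$th weight by $\lambda^{j-1}$ and let $\lambda$ decrease from $1$ to $0$. Then $\tau_k$ moves continuously from $sm/(m+2)$ to $0$. Each of these moving averages has a positive leading coefficient, so after transformation to uniform margins it is a Gaussian MAG$(q)$ process. ∎

For the moving maximum in Remarks 2, take $s=1$. The largest of the $2N$ variables makes $N-1$ consecutive $D_i$ positive, which forces $S=1$.

### A.2. Proof of Proposition 2

We keep the notation of A.1. Call a sequence with $a_{i+N}=-a_i$ *alternating* if there are $i<j<k<i+N$ with $a_ia_j<0$ and $a_ja_k<0$. When no $D_i$ vanishes, $S=1$ if and only if $(D_i)$ is not alternating.

#### Step 1: A linearized condition

Let $h$ be smooth on an open cube, with $\partial_1h>0$. Let $x$ be a sequence of period $N$, and let $d$ range over the $N$-dimensional space of sequences with $d_{j+N}=\eta d_j$. Define

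$$\ell_i(x,d)=s^i\sum_{j=1}^{N-1}\partial_jh(x_{i+1},\dots,x_{i+N-1})\,d_{i+j}.$$

These linear forms in $d$ satisfy $\ell_{i+N}=-\ell_i$. The form $\ell_i$ does not involve the pair $(x_i,d_i)$.

**Lemma 1.** *For fixed $x$, the following are equivalent.*

(i) *The sequence $(\ell_i(x,d))_i$ is not alternating for any $d$.*

(ii) *The forms $\ell_i(x,\cdot)$ span a two-dimensional space, and $s^{j-1}\partial_jh(x_{i+1},\dots,x_{i+N-1})>0$ for all $i$ and $j$.*

*Proof.* The forms $\ell_{i-1}$ and $\ell_i$ are independent, because both are nonzero and only the first involves $d_i$.

Assume (i). Three independent forms could be given alternating signs, so the span is two-dimensional. For $i-N<k<i-1$, write $\ell_k=a\ell_i+b\ell_{i-1}$. We rule out $b\le0$ in three cases.

- If $b<0$, choose $d$ with $\ell_{i-1}=1$ and $\ell_i$ slightly negative. The triple $(k,i-1,i)$ alternates.
- If $b=0$ and $a>0$, the same triple alternates when $\ell_{i-1}=-1$ and $\ell_i=1$.
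- If $b=0$ and $a<0$, then $\ell_k=|a|\ell_{i-N}$, so $k>i-N+1$ by independence. The triple $(i-N,i-N+1,k)$ alternates when $\ell_{i-N}=1$ and $\ell_{i-N+1}=-1$.

Since $\ell_k\neq0$, it follows that $b>0$. Comparing the coefficients of $d_i$ gives $s^k\partial_{i-k}h=b\,s^{i-1}\partial_1h$, with each derivative evaluated at its own window. This is the sign condition in (ii).

Assume (ii). For $i<n<i+N$, the coefficient of $d_n$ in $\ell_i$ has sign $s^{n-1}$, whatever $i$ is. Let $i<j<k<i+N$. The forms $\ell_i$ and $\ell_k$ are independent, since only the first involves $d_k$. So $\ell_j=a\ell_i+b\ell_k$. Comparing the coefficients of $d_k$ gives $a>0$, and comparing those of $d_{i+N}$ gives $b>0$. Hence the triple does not alternate. ∎

#### Step 2: Proof of part a)

We may take $G$ to be the identity and use $h=R$ in Eq. (A.1), with innovations $\xi_t$. Type (L) was treated in A.1. For the other two types, $\eta=1$. In each case $R$ is strictly monotone in $z_1$, so $V_t$ has a continuous distribution.

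*Type (Q).* Write $R=A/B$ for the given numerator and denominator. Then

$$R(z)-R(z')=\frac{B(z)}{B(z')}\,\nabla R(z)\cdot(z-z').$$

So $D_i$ has the sign of $\ell_i(x,x-y)$, and it suffices to verify (ii).

At a point with equal coordinates, $A=0$. There $\partial_jR$ is a positive multiple of $\sin(j\theta)=(-1)^{j-1}\sin(j\pi/N)$. By the condition on $J$, these signs persist on $J^{q+1}$.

Each $\ell_i$ is a combination of the three forms $\sum d_j$, $\sum d_j\cos j\theta$ and $\sum d_j\sin j\theta$, with sums over a period. By homogeneity each $\ell_i$ vanishes at $d=x$, while $\sum d_j$ does not. So the span has dimension at most two. It has dimension exactly two because adjacent forms are independent.

*Type (X).* For a sequence $z$ in $J$ of period five, put $\phi_j=z_j+j\pi/5$ and

$$a_j=\sin(\phi_{j+1}-\phi_j),\qquad b_j=\sin(\phi_{j+2}-\phi_j).$$

These numbers are positive and have period five. Let $R_i=R(z_{i+1},\dots,z_{i+4})$. Ptolemy's identity gives $b_{i+1}b_{i+2}=a_{i+1}a_{i+3}+a_{i+2}b_{i+4}$. Hence

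$$R_i=\frac{a_{i+1}a_{i+3}}{b_{i+1}b_{i+2}},\qquad 1-R_i=\frac{a_{i+2}b_{i+4}}{b_{i+1}b_{i+2}},$$

and therefore $0<R_i<1$ and

$$R_i=(1-R_{i-1})(1-R_{i+1}).$$

It follows that no three consecutive differences $R_i(x)-R_i(y)$ have the same sign. Now $S$ counts the edges of the five-cycle whose two differences have the same sign. No two such edges are adjacent, so $S\le2$. As $S$ is odd, $S=1$. ∎

#### Step 3: Equality forces a Lie algebra of symmetries

From now on, $h$ is regular and $\tau_1=sq/(q+2)$. The points $(x,y)$ at which $(D_i)$ is alternating form an open set. By Eq. (A.2) this set has probability zero, so it is empty.

Take $y_j=x_j-\delta d_j$ for $1\le j\le N$. Then $D_i=\delta\,\ell_i(x,d)+O(\delta^2)$. Thus (i), and hence (ii), holds at every $x\in I^N$.

The coefficient matrix of $\ell_1,\dots,\ell_N$ therefore has rank two, a zero diagonal, and no other zero entries. In particular, any two rows are independent, and so are any two columns. Its kernel $\mathcal N(x)$ has the following properties.

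- **(F1)** $d\in\mathcal N(x)$ as soon as $\ell_i(x,d)=\ell_j(x,d)=0$ for two indices that differ modulo $N$.
- **(F2)** $\dim\mathcal N(x)=q$, and any $q$ coordinates of $d\in\mathcal N(x)$ can be prescribed freely. The elements supported on $n$ given coordinates form a space of dimension $\max(n-2,0)$.

Let $\mathfrak g$ be the space of sequences $X=(X_j)_{j\in\mathbb Z}$ of smooth functions on $I$ that satisfy $X_{j+N}=\eta X_j$ and

$$\sum_{j=1}^{N-1}X_{i+j}(u_j)\,\partial_jh(u)=0\qquad\text{for all } i\in\mathbb Z,\ u\in I^{q+1}. \tag{A.3}$$

Equivalently, $X(x):=(X_j(x_j))_j$ lies in $\mathcal N(x)$ for every $x$. We regard each $X_j$ as a vector field on $I$.

**Lemma 2.** *For every $x^0\in I^N$, the map $X\mapsto X(x^0)$ is an isomorphism from $\mathfrak g$ onto $\mathcal N(x^0)$.*

*Proof.* Let $d^0\in\mathcal N(x^0)$, $1\le k\le N$ and $u\in I$. There is a unique number $X_k(u)$ such that replacing the pair $(x_k^0,d_k^0)$ by $(u,X_k(u))$ keeps $\ell_{k-1}=0$. It depends smoothly on $u$, and $X_k(x_k^0)=d_k^0$. Any element of $\mathfrak g$ with value $d^0$ at $x^0$ must be given by this rule, which proves injectivity.

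We show that all forms remain zero when any number of pairs are replaced in this way. If only pair $k$ is replaced, then $\ell_k$ is unaffected and $\ell_{k-1}=0$, so (F1) applies.

Suppose that at least two pairs, say $i$ and $j$, are replaced. Restoring pair $i$ does not change $\ell_i$, so $\ell_i=0$ by induction on the number of replaced pairs. Likewise $\ell_j=0$, and (F1) applies again. Hence $X\in\mathfrak g$. ∎

For $X,Y\in\mathfrak g$, put $[X,Y]_j=X_jY_j'-Y_jX_j'$. This sequence has period $N$. It satisfies Eq. (A.3), because the commutator of two vector fields that annihilate $h$ also annihilates $h$. So if $\eta=1$, then $\mathfrak g$ is a Lie algebra.

If $\eta=-1$, all commutators vanish. To see this, fix $x$ and read $\ell_i(x,d)=0$, $i\in\mathbb Z$, as a linear recurrence for an unrestricted sequence $d$. It has order $q$ and nonzero extreme coefficients, so its solutions form a $q$-dimensional space. This space contains $\mathcal N(x)$ and hence equals it. Thus every solution satisfies $d_{j+N}=-d_j$, and the periodic solution $[X,Y](x)$ must be zero.

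The shift $(X_j)\mapsto(X_{j+1})$ preserves $\mathfrak g$, so $\mathfrak a=\{X_j:X\in\mathfrak g\}$ does not depend on $j$. It is a finite-dimensional Lie algebra of vector fields on $I$. It has no common zero by (F2), and it is abelian if $\eta=-1$.

We use Lie's theorem (Olver, 1995, Ch. 2). It states that near each point, in a suitable coordinate $z$, such an algebra is spanned by $\{\partial_z\}$, by $\{\partial_z,z\partial_z\}$, or by $\{\partial_z,z\partial_z,z^2\partial_z\}$. In particular, an element that vanishes on an open set vanishes on all of $I$, so the type is the same at every point. This leaves three global cases.

1. $\mathfrak a=\operatorname{span}\{\partial_\xi\}$ for a coordinate $\xi$ on $I$.
2. $\mathfrak a=\operatorname{span}\{\partial_\xi,\xi\partial_\xi\}$, where $\partial_\xi$ is a generator of $[\mathfrak a,\mathfrak a]$, which vanishes nowhere.
3. $\mathfrak a=f^*\mathfrak{sl}_2(\mathbb R)$ for a local diffeomorphism $f:I\to\mathbb{RP}^1$. Here $f$ is obtained by continuing the local coordinate, which is unique up to Möbius maps.

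Cases 2 and 3 are not abelian, so they require $s=-1$ and $N$ odd. The next lemma recovers $h$ from $\mathfrak g$.

**Lemma 3.** *Let $F$ be smooth on $I^{q+1}$, with nowhere vanishing gradient. Suppose that $\sum_{j=1}^{N-1}X_j(u_j)\partial_jF(u)=0$ for all $X\in\mathfrak g$. Then $h=G\circ F$ for a smooth $G$ with $G'\ne0$.*

*Proof.* By Lemma 2 and (F2), these vector fields span the tangent spaces of the level sets of $h$. It remains to show that the level sets are connected, for then $F$ is a smooth function of $h$ with nonzero derivative.

After reversing some coordinates, $h$ is strictly increasing in each variable. Let $u$ and $u'$ lie on one level, and let $c$ lie on the segment between them. The polygonal path from their coordinatewise minimum through $c$ to their coordinatewise maximum meets the level set in exactly one point. This point depends continuously on $c$ and moves from $u$ to $u'$. ∎

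#### Step 4: Proof of part b)

**Case 1.** In the coordinate $\xi$, every element of $\mathfrak g$ is a constant vector field. Their restrictions to the indices $1,\dots,N-1$ form a hyperplane. Let $w$ be a normal vector to it. Lemma 3 gives $h(u)=G(\sum_jw_j\xi(u_j))$, and by (ii) we may assume that $v_j=s^{j-1}w_j>0$.

Substitute $e_j=s^j\xi'(x_j)d_j$. The rank condition then says that $e\mapsto(\sum_jv_je_{i+j})_i$ has rank two on the sequences with $e_{j+N}=-e_j$. This operator is diagonalizable, with eigenvalues $\hat v(\zeta)=\sum_{j=1}^{N-1}v_j\zeta^j$ for $\zeta^N=-1$.

For $\omega=e^{\mathrm i\pi/N}$ we have $\operatorname{Im}\hat v(\omega)>0$. So the only nonzero eigenvalues are $\hat v(\omega)$ and $\hat v(\bar\omega)$. With $v_0=0$, Fourier inversion gives

$$v_j=\tfrac2N\operatorname{Re}\{\hat v(\omega)\omega^{-j}\},\qquad 0\le j<N.$$

The equation for $j=0$ shows that $\hat v(\omega)$ is purely imaginary. Hence $v_j$ is proportional to $\sin(j\pi/N)$, which is type (L).

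**Case 2.** Write $X_j=\{\lambda_j(X)\xi+\mu_j(X)\}\partial_\xi$, and let $\mathfrak n=\bigcap_j\ker\lambda_j$. This is the space of constant fields in $\mathfrak g$, which we view as a subspace of $\mathbb R^N$. It contains $[\mathfrak g,\mathfrak g]$, so it is nonzero.

Group the indices modulo $N$ into $r$ classes on which the linear forms $\lambda_j$ agree. The shift permutes the classes transitively, so each has $N/r$ elements. For $c\in\mathfrak n$ we have $[X,c]_j=-\lambda_j(X)c_j$. Choosing $X$ on which the $r$ forms take distinct values shows that $\mathfrak n$ is the direct sum of its parts supported on the classes.

By Lemma 2 and (F2), it follows that $N/r\ge3$ and $\dim\mathfrak n\le N-2r$. Hence

$$N-2=\dim\mathfrak g\le\dim\mathfrak n+r\le N-r .$$

So $r\le2$. Since $r$ divides the odd number $N$, we get $r=1$. Thus $\dim\mathfrak n=N-3$ and $N\ge5$.

Average an element with $\lambda_j=1$ over all shifts. After translating $\xi$, the result is the element with $X_j=\xi\partial_\xi$ for all $j$. By Lemma 2 it vanishes at no point $(u,\dots,u)$. So $\xi$ has no zero, and we may assume $\xi>0$.

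The space $\mathfrak n^\perp\subset\mathbb R^N$ is shift-invariant and three-dimensional. As $N$ is odd, it is spanned by $1$, $\cos j\theta$ and $\sin j\theta$, where $\theta=2\pi n/N$ for an integer $1\le n\le(N-1)/2$. With $z_j=\xi(u_j)$, put

$$A=\sum_{j=1}^{N-1}\sin(j\theta)z_j,\qquad B=\sum_{j=1}^{N-1}\{1-\cos(j\theta)\}z_j>0 .$$

Both are annihilated by $\mathfrak n$. By homogeneity, $A/B$ is annihilated by all of $\mathfrak g$. Its gradient does not vanish, because $A$ and $B$ are independent linear forms. Lemma 3 gives $h=G(A/B)$.

At a point with equal coordinates, (ii) requires

$$(-1)^{j-1}\sin j\theta=\sin\{j(\pi-\theta)\}>0,\qquad 1\le j\le N-1 .$$

This forces $(N-1)(\pi-\theta)<\pi$, and hence $\theta=\pi-\pi/N$. Also by (ii), no partial derivative of $A/B$ vanishes. This is type (Q).

**Case 3.** The algebra $\mathfrak g$ embeds in $\mathfrak a^N$ and projects onto each simple factor. Its radical projects to zero in every factor, so $\mathfrak g$ is a direct sum of $r$ simple ideals. Each projection is an isomorphism on exactly one ideal and zero on the others.

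The ideals therefore have dimension three and disjoint supports. By Lemma 2 and (F2), each support has at least five indices. Hence $5r\le N=3r+2$, which gives $r=1$ and $N=5$.

Now $X\mapsto X_0$ identifies $\mathfrak g$ with $\mathfrak{sl}_2(\mathbb R)$. Every automorphism of this algebra is induced by a Möbius map, so the shift corresponds to some $M\in PGL_2(\mathbb R)$ with $M^5=\mathrm{id}$. The elements of $\mathfrak g$ are then

$$X_j=(M^j\circ f)^*Y,\qquad Y\in\mathfrak{sl}_2(\mathbb R).$$

For every $x$, the five points $M^jf(x_j)$ are distinct. Otherwise two coordinates of $X(x)$ would always vanish together, contrary to (F2). In particular, $M$ has order five.

Choose an angular coordinate on $\mathbb{RP}^1=\mathbb R/\pi\mathbb Z$ in which $M$ is translation by $\psi\in\{\pi/5,2\pi/5\}$, and lift $f$ to $\xi:I\to\mathbb R$. The five translates of $J=\xi(I)$ are disjoint modulo $\pi$, so $J$ has length at most $\pi/5$. With $\phi_j=\xi(u_j)+j\psi$, the cross-ratio

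$$F=\frac{\sin(\phi_2-\phi_1)\sin(\phi_4-\phi_3)}{\sin(\phi_3-\phi_1)\sin(\phi_4-\phi_2)}$$

is Möbius invariant and has nonzero gradient. Lemma 3 gives $h=G(F)$.

At a point with equal coordinates, the derivatives of $\log|F|$ in $\phi_1$ and $\phi_2$ are $\cot2\psi-\cot\psi$ and $\cot2\psi+\cot\psi$. For $\psi=2\pi/5$ both are negative, contrary to (ii). Hence $\psi=\pi/5$, which is type (X).

Finally, consider a function $h$ of type (L), (Q) or (X). The symmetries described in the corresponding case form a $q$-dimensional space, so they are all of $\mathfrak g$. Then $\dim\mathfrak a$ equals $1$, $2$ or $3$, respectively. Since $\mathfrak a$ depends only on $h$, so does the type. ∎

### A.3. Proof of Proposition 3

We use Borell's inequality in the following form (Borell, 1985; Mossel and Neeman, 2015). Let $A_0,A_1$ be jointly Gaussian standard vectors with cross-covariance $\alpha$ times the identity. Let $Z_0,Z_1$ be jointly Gaussian standard variables with correlation $|\alpha|$. Then for Borel sets $B_0,B_1$,

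$$\mathbb P(A_0\in B_0,\ A_1\in B_1)\le\mathbb P(Z_0\in H_0,\ Z_1\in H_1).$$

Here $H_0,H_1$ are half-lines pointing in the same direction, with the same Gaussian measures as $B_0,B_1$. The case $\alpha<0$ follows from the case $\alpha>0$ by reflecting $B_0$.

The series $X_t=\Phi^{-1}(W_t)$ is a Gaussian AR$(1)$ process, and $U_t$ is a function of $(X_{t-1},X_t)$. Take an independent copy and put $A_t=(X_t,X_t')$. We can then write $\operatorname{sgn}(U_t-U_t')=\sigma(A_{t-1},A_t)$. Define

$$f_0(a)=\mathbb E[\sigma(A_0,A_1)\mid A_0=a],\qquad f_1(a)=\mathbb E[\sigma(A_0,A_1)\mid A_1=a].$$

All norms below are Gaussian $L^2$ norms. By the Markov property, $\tau_1=\langle f_0,f_1\rangle$. For $s=\pm1$ and $f=(f_1+sf_0)/2$, this gives

$$s\tau_1\le\|f\|^2=\tfrac12\,\mathbb E\big[\sigma(A_0,A_1)\{f(A_1)+sf(A_0)\}\big]\le\tfrac12\,\mathbb E|f(A_1)+sf(A_0)|. \tag{A.4}$$

Exchanging the two copies changes the sign of $f$, so $f(A_0)$ has a symmetric distribution. Choose an odd nondecreasing function $\mu$ such that $\mu(Z_0)$ has this distribution. Apply the identity

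$$\mathbb E|P-Q|=\int_{\mathbb R}\{\mathbb P(P>u,\ Q\le u)+\mathbb P(P\le u,\ Q>u)\}\,\mathrm du$$

to $P=f(A_1)$ and $Q=-sf(A_0)$. By Borell's inequality, each probability is at most its value for $P=\mu(Z_1)$ and $Q=-\mu(Z_0)$. Hence

$$\mathbb E|f(A_1)+sf(A_0)|\le\mathbb E|\mu(Z_0)+\mu(Z_1)|=\mathbb E\big[\operatorname{sgn}(Z_0+Z_1)\{\mu(Z_0)+\mu(Z_1)\}\big].$$

Put $g(z)=\mathbb E[\operatorname{sgn}(Z_0+Z_1)\mid Z_1=z]$. The right side equals $2\langle\mu,g\rangle$, which is at most $2\|f\|\,\|g\|$. Together with Eq. (A.4), this gives $s\tau_1\le\|f\|^2\le\|g\|^2$.

Extend $Z_0,Z_1$ to a Gaussian AR$(1)$ process. The sums $Z_0+Z_1$ and $Z_1+Z_2$ have correlation $(1+|\alpha|)/2$, so

$$\|g\|^2=\mathbb E[\operatorname{sgn}(Z_0+Z_1)\operatorname{sgn}(Z_1+Z_2)]=\frac2\pi\arcsin\frac{1+|\alpha|}2 .$$

For the Gaussian $K$ in the statement, direct substitution gives

$$\Phi^{-1}(U_t)=\frac{X_t\pm X_{t-1}}{\sqrt{2(1+|\alpha|)}} .$$

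This series has lag-one correlation $\pm(1+|\alpha|)/2$, so the bound is attained. ∎
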